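\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{asp}{Assumption}

\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}

\title{A Pairing Proof of Consistency for Texture Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Zheng's theorem that k-means, applied to the sample autocovariances of image patches, consistently separates two stationary Gaussian textures. The error rate and the probability bound are those of the original statement. The proof pairs off pixels that have different textures but were put in the same cluster. A one-line identity counts the pairs, and the triangle inequality bounds their number, so the fitted centers never have to be located. We also give a brief proof of the companion theorem on single-linkage clustering of non-stationary textures.
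\end{abstract}

\section{Introduction}

Texture segmentation asks for a partition of an image into regions of homogeneous texture. A standard recipe is to describe each pixel by local features and to cluster these features \cite{shi}. Random fields are a classical model for texture \cite{cross}, and they allow such procedures to be analyzed \cite{zheng,cui}. For an $n\times n$ image made of two stationary Gaussian Markov random fields whose autocovariances differ by $\Delta$, Zheng \cite[Theorem~2.3]{zheng} bounds the error rate of k-means by $(\log n)^\beta/(\Delta^2n)$ with high probability. Our purpose is to simplify the proof of this theorem.

The clustering step in \cite{zheng} follows the same route as Lei and Rinaldo \cite[Lemma~5.3]{lei}. One first bounds the distance between the fitted and the true centers. One then counts the exceptional points whose fitted center is at least $\Delta/2$ from their true center. Finally, two arguments by contradiction show that all other points are labeled correctly. We replace these three stages by a single count. The number of disjoint pairs of pixels that share a cluster but not a texture can be computed exactly from the number of errors, with the best relabeling of the clusters built in. Each pair contributes at least $\Delta^2/4$ to the combined cost of the true and the fitted clustering. This argument works in any norm, and for two clusters it halves the constant in \cite{lei}.

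Pairs have been used for related purposes before. Dasgupta, Frost, Moshkovitz and Rashtchian \cite{dasgupta} use disjoint pairs to bound the optimal 2-means cost from below in their study of threshold cuts. The preprint \cite[Appendix~D.3]{factor} treats exact Euclidean k-means by summing over pairs inside a fitted cluster, and then argues separately that the majority labels form a permutation. Our count can also be read as a finite form of Le Cam's two-point bound \cite{lecam}.

Like Zheng, we control the noise in the features by a tail bound and a union bound. Zheng obtains the tail bound from the Hanson--Wright inequality \cite{rudelson}, after estimating two norms of each lag matrix. We need only the Cauchy--Schwarz inequality and the classical Chernoff calculation for weighted chi-squared variables \cite{laurent,bechar}, which we give in full.

Section~\ref{sec:stat} contains the main theorem and its proof. Section~\ref{sec:nonstat} derives Zheng's second theorem, on single linkage, from the same tail bound. Section~\ref{sec:disc} comments on the hypotheses, and the appendix shows that two conventions left implicit in \cite{zheng} cannot be dropped.

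\section{Stationary Textures}\label{sec:stat}

We recall the setting of \cite{zheng} in Sections~\ref{sec:model} and~\ref{sec:methods}. The whole proof is in Section~\ref{sec:theory}.

\subsection{Model}\label{sec:model}

The image is a centered Gaussian field $X$ on $\cT=\{1,\dots,n\}^2$, where $n=m^2$. The set $\cT$ is partitioned into regions $\cG_0$ and $\cG_1$, each carrying one texture. The patch around $t$ is
\[
S_t=t+\cM,\qquad \cM=\{-m,\dots,m\}^2,
\]
and it has $p=(2m+1)^2$ pixels. So that all patches are defined, the image is understood to continue into a margin of width $m$ around $\cT$.

Two conventions are used in \cite{zheng} without being listed as assumptions. We spell them out.
\begin{itemize}
\item[(a)] The covariance matrix of each patch has operator norm at most $\kappa$, a constant. This is what makes $K_1$ a constant in the proof of \cite[Lemma~2.1]{zheng}. It holds, for instance, for two independent textures with uniformly bounded spectral densities.
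\item[(b)] Each region occupies a fraction of $\cT$ bounded away from zero, as happens when a fixed picture is sampled on finer and finer grids. A size condition enters the proof of \cite[Lemma~2.2]{zheng}, which needs a non-exceptional pixel in each region.
\end{itemize}
The theorem is false if either convention is omitted; see Appendix~\ref{sec:misc}.

\subsection{Methods}\label{sec:methods}

The feature of pixel $t$ is the vector $\hat C_t$ of sample autocovariances
\[
\hat C_t(i)=\text{the average of $X_sX_{s+i}$ over all $s$ with $s,\,s+i\in S_t$},\qquad i\in\cM.
\]
We write $C_t=\E\hat C_t$. The algorithm returns a partition $\cT=\hat\cG_0\cup\hat\cG_1$ and centers $z_0,z_1$ whose cost
\begin{equation}\label{cost}
\sum_{j=0}^1\,\sum_{t\in\hat\cG_j}\|\hat C_t-z_j\|_\infty^2
\end{equation}
is at most $1+\epsilon$ times the minimum. The proof in \cite{zheng} takes $\epsilon<1$. We allow $0\le\epsilon\le1$ and return to larger values in Section~\ref{sec:disc}. Let $\cR$ be the set of misclustered pixels under the better of the two ways of matching clusters to regions.

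\subsection{Theory}\label{sec:theory}

Fix $\beta>1$ and put $L=(\log n)^\beta$. The three assumptions of \cite{zheng} are as follows.

\begin{asp}\label{a1}
Each texture is a stationary Gaussian Markov random field.
\end{asp}

Let $C^k$ be the autocovariance of texture $k$ at the lags in $\cM$, and let $\Delta=\|C^0-C^1\|_\infty$. Put $C_{t0}=C^k$ for $t\in\cG_k$. By stationarity, $C_t=C_{t0}$ outside the set $\cH$ of pixels whose patch contains both textures.

\begin{asp}\label{a2}
$L/(\Delta^2n)\to0$ as $n\to\infty$.
\end{asp}

\begin{asp}\label{a3}
$\sum_{t\in\cH}\|C_t-C_{t0}\|_\infty^2\le nL/24$.
\end{asp}

We begin with the tail bound, which does not use stationarity.

\begin{lem}\label{lem:tail}
For $t\in\cT$ and $0<a\le4\kappa$,
\[
\P\big(\|\hat C_t-C_t\|_\infty>a\big)\le2p\exp\big(-na^2/(32\kappa^2)\big).
\]
\end{lem}

\begin{proof}
Let $g$ be standard normal in $\mathbb R^d$, and let $q$ be a quadratic form with $|q(x)|\le\lambda\|x\|_2^2$ for all $x$. After a rotation, $q(g)=\sum_j\lambda_jg_j^2$ with $|\lambda_j|\le\lambda$. For $|y|\le1/4$,
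\[
\log\E e^{y(g_1^2-1)}=-y-\tfrac12\log(1-2y)=\sum_{k\ge2}\frac{(2y)^k}{2k}\le2y^2.
\]
By Markov's inequality, each of the two tails of $q(g)-\E q(g)$ at level $a$ is at most $\exp(2d\lambda^2\theta^2-\theta a)$ when $0<\theta\le1/(4\lambda)$. The choice $\theta=a/(4d\lambda^2)$ gives
\begin{equation}\label{chernoff}
\P\big(|q(g)-\E q(g)|>a\big)\le2\exp\big(-a^2/(8d\lambda^2)\big),\qquad 0<a\le d\lambda.
\end{equation}
Now write $(X_s)_{s\in S_t}=\Sigma^{1/2}g$, where $\Sigma$ is the covariance matrix of the patch and $d=p$. The quadratic form $\hat C_t(i)$ is an average of at least $(m+1)^2\ge p/4$ products, so by Cauchy--Schwarz
\[
|\hat C_t(i)|\le\frac4p\sum_{s\in S_t}X_s^2\le\frac{4\kappa}p\|g\|_2^2.
\]
Apply \eqref{chernoff} with $\lambda=4\kappa/p$, use $p\ge4n$, and sum over the $p$ lags.
\end{proof}

The pairing argument comes next. It is deterministic and holds for any features $\hat C_t$, any partition $\cT=\cG_0\cup\cG_1$ and any two vectors $C^0,C^1$.

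\begin{lem}\label{lem:pair}
Let $N=\min\{|\cR|,|\cG_0|,|\cG_1|\}$. Then
\[
N\Delta^2\le4(2+\epsilon)\sum_{t\in\cT}\|\hat C_t-C_{t0}\|_\infty^2.
\]
\end{lem}

\begin{proof}
Suppose that $\hat\cG_j$ contains $a_j$ pixels of $\cG_0$ and $b_j$ pixels of $\cG_1$, so that $|\cR|=\min\{a_0+b_1,\,b_0+a_1\}$. Inside each cluster, form as many disjoint pairs $(s,t)\in\cG_0\times\cG_1$ as possible. The number of pairs is
\[
\min\{a_0,b_0\}+\min\{a_1,b_1\}=\min\{a_0+b_1,\ b_0+a_1,\ a_0+a_1,\ b_0+b_1\}=N.
\]
For a pair $(s,t)$ in $\hat\cG_j$, the triangle and Cauchy--Schwarz inequalities give
\[
\Delta^2\le4\big(\|C^0-\hat C_s\|_\infty^2+\|\hat C_s-z_j\|_\infty^2+\|z_j-\hat C_t\|_\infty^2+\|\hat C_t-C^1\|_\infty^2\big).
\]
Sum over the pairs. As they are disjoint, the two outer terms add up to at most $B=\sum_{t}\|\hat C_t-C_{t0}\|_\infty^2$, which is the cost of the true partition with centers $C^0,C^1$. The two inner terms add up to at most the cost \eqref{cost} of the output, which is at most $(1+\epsilon)B$.
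\end{proof}

\begin{theorem}[{\cite[Theorem~2.3]{zheng}}]\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3}, with $J=1/(4608\kappa^2)$ and for all large $n$,
\[
\P\Big(\frac{|\cR|}{n^2}>\frac{(\log n)^\beta}{\Delta^2n}\Big)\le2(2\sqrt n+1)^2n^2\exp\big(-J(\log n)^\beta\big)\longrightarrow0.
\]
\end{theorem}

\begin{proof}
Take $a^2=L/(144n)$, so that $a\le4\kappa$ for large $n$. By Lemma~\ref{lem:tail}, outside an event of probability at most $2pn^2e^{-JL}$ we have $\|\hat C_t-C_t\|_\infty\le a$ for every $t$. Then Lemma~\ref{lem:pair}, the inequality $(x+y)^2\le3x^2+\frac32y^2$ and Assumption~\ref{a3} give
\begin{equation}\label{final}
N\Delta^2\le12\sum_{t\in\cT}\big(a+\|C_t-C_{t0}\|_\infty\big)^2\le12\Big(3\cdot\frac{nL}{144}+\frac32\cdot\frac{nL}{24}\Big)=nL.
\end{equation}
By Assumption~\ref{a2} and (b), both regions have more than $nL/\Delta^2$ pixels for large $n$. Hence $|\cR|=N\le nL/\Delta^2$. The probability bound tends to zero because $\beta>1$.
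\end{proof}

\section{Non-stationary Textures}\label{sec:nonstat}

We now drop stationarity. The field remains centered Gaussian and satisfies (a), so Lemma~\ref{lem:tail} still applies.

\subsection{Method}

Let $\cU$ consist of the pixels of $\cT$ whose two coordinates are multiples of $2m+1$. Their patches are disjoint, and $|\cU|\le n^2/p$. Append the location to the features by setting $\hat C'_u=(\hat C_u,u/n)$ and $C'_u=(C_u,u/n)$. Fix $1<\beta<2$, and link $u,v\in\cU$ when
\[
\|\hat C'_u-\hat C'_v\|_\infty<b:=\sqrt{L/n}.
\]
The clusters are the connected components of the resulting graph. Each pixel of $S_u$ joins the cluster of $u$, and any remaining pixel joins that of a nearest point of $\cU$.

Let $\cV$ be the set of $u\in\cU$ whose patch contains only one texture, and let $\cW$ be the set of pixels of $\cT$ in these patches.

\subsection{Theory}

Write ${\sf D}(u,v)=\|u-v\|_2/n$. We need the two assumptions of \cite{zheng} only on the grid $\cU$.

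\begin{asp}\label{a4}
Uniformly over $u,v\in\cU$ in the same region, $\|C_u-C_v\|_\infty=O(\sqrt{\log n}\;{\sf D}(u,v))$.
\end{asp}

\begin{asp}\label{a5}
There is a constant $K>0$ such that $\|C_u-C_v\|_\infty\ge K\log n/\sqrt n$ whenever $u,v\in\cU$ lie in different regions and ${\sf D}(u,v)<\log n/\sqrt n$.
\end{asp}

The regions are understood to be connected at the scale of the grid: any two points of $\cV\cap\cG_k$ are joined by a chain in $\cU\cap\cG_k$ whose consecutive patches touch. The first inequality in the proof of \cite[Theorem~3.1]{zheng} takes this for granted.

\begin{theorem}[{\cite[Theorem~3.1]{zheng}}]
Under Assumptions~\ref{a4} and~\ref{a5}, with $J$ as above and for all large $n$, every pixel of $\cW$ is clustered correctly with probability at least $1-2n^2e^{-JL}\ge1-n^3e^{-JL}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tail}, outside an event of probability at most $2p|\cU|e^{-JL}\le2n^2e^{-JL}$ we have $\|\hat C_u-C_u\|_\infty\le b/12$ on $\cU$. Each observed distance is then within $b/6$ of $\|C'_u-C'_v\|_\infty$.

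If $u,v$ lie in different regions, then $\|C'_u-C'_v\|_\infty\ge\min\{K,1/\sqrt2\}\log n/\sqrt n$. For nearby points this is Assumption~\ref{a5}, and for the others it follows from the location coordinates. The bound exceeds $2b$ for large $n$, since $\beta<2$. So no link joins the two regions.

If $u,v$ lie in the same region and their patches touch, then $\|C'_u-C'_v\|_\infty=O(\sqrt{(\log n)/n})=o(b)$ by Assumption~\ref{a4}, since $\beta>1$. So they are linked. Thus $\cV\cap\cG_0$ lies in one component and $\cV\cap\cG_1$ in another.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} uses neither the Markov property nor independence between the textures. Up to and including \eqref{final}, it also uses neither (b) nor Assumption~\ref{a2}, and it is valid as soon as $L\le(48\kappa)^2n$. It repairs one step of the original as well. Display (46) of \cite{zheng} uses the array $(C_t)$ as a competitor in the k-means problem, although this array generally takes more than two values. Lemma~\ref{lem:pair} uses $(C_{t0})$, which is admissible.

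For a fixed $\epsilon>1$, the same proof gives the error rate multiplied by $(2+\epsilon)/3$. If Assumption~\ref{a3} is imposed for every $\beta>1$, this factor can be removed. The sum in that assumption is then $o(nL)$, and the choice $a^2=L/(48(2+\epsilon)n)$ gives $N\Delta^2\le nL/4+o(nL)$. So Theorem~\ref{thm:main} holds with $J=1/(1536(2+\epsilon)\kappa^2)$.

Restricting Assumption~\ref{a5} to the grid matters. The vectors $C_s$ and $C_t$ of adjacent pixels are averages over almost the same sets, and under (a) they differ by at most $2\kappa/(m+1)$. The version for all pixels stated in \cite{zheng} therefore cannot hold for large $n$. The grid version can: take two white noises with fixed distinct variances, separated along patch edges.

\appendix
\section{Miscellanea}\label{sec:misc}

The following examples are not used in the proofs. They satisfy Assumptions~\ref{a1}--\ref{a3} and one of the conventions (a) and (b), yet the conclusion of Theorem~\ref{thm:main} fails. In both, the pixels are independent.

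\subsection{Unbounded covariance}

Let $n$ be even and $\Delta=n^{-1/4}/10$. Give the pixels variance $n^2$ on $\cG_0$ and $n^2+\Delta$ on $\cG_1$, where $\cG_1$ is either the left half or the top half of the image. Then $\Delta^2n=\sqrt n/100$, and the sum in Assumption~\ref{a3} is at most $2mn\Delta^2=n/50$.

The Kullback--Leibler divergence between the two possible laws of $X$ is $O(n^2(\Delta/n^2)^2)$, so by Pinsker's inequality their total variation distance tends to zero. The two partitions differ in $n^2/2$ pixels under either labeling, so any output makes at least $n^2/4$ errors against one of them. Under one of the two laws, therefore, $\P(|\cR|\ge n^2/4)\ge1/2-o(1)$.

\subsection{A thin region}

Let $\cG_1$ be one central column, with variance $1$ on $\cG_1$ and $0$ on $\cG_0$, so that $\kappa=\Delta=1$. Put $w=2m+1$ and let $e$ be the indicator vector of lag zero. The set $\cH$ is a strip of $wn$ pixels on which $C_t=e/w$, and $\hat C_t=C_t=0$ elsewhere. The sum in Assumption~\ref{a3} is at most $2n$, which is below $nL/24$ for large $n$.

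Apply \eqref{chernoff} with $d=w$, $\lambda=4/w^2$ and $a=w^{-5/4}$; the bound is $2e^{-\sqrt w/128}$. With probability tending to one, then, $\sum_t\|\hat C_t-C_t\|_\infty^2\le nw^{-3/2}$. Lemma~\ref{lem:pair}, applied to the partition $(\cT\setminus\cH,\cH)$ and the vectors $0$ and $e/w$, shows that the output differs from this partition in at most $12n\sqrt w$ pixels. Hence $|\cR|\sim wn$, which is of larger order than $nL/\Delta^2$. Since the features depend continuously on $X$, the same conclusion holds when the variance on $\cG_0$ is positive and tends to zero fast enough.

\end{document}
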